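\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rad}{\mathcal{R}_S(\mathcal{F})}
\newcommand{\Lun}{L_{\mathrm{un}}}
\newcommand{\Lsup}{L_{\mathrm{sup}}^{\mu'}}
\newcommand{\Gen}{\mathrm{Gen}_M}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Hold-Out Proof of the Contrastive Learning Bound\\ under Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning trains an encoder on unlabeled data so that a linear classifier can later be built on it. Alvandi and Rezaei bound the loss of that classifier when the class means shift after pretraining. Their proof relies on the standard Rademacher generalization theorem, and hence on a ghost sample, McDiarmid's inequality and union bounds. In this work, we give a short, self-contained proof that uses none of these. We read the Rademacher signs as a split of the sample into a training part and a \emph{hold-out} part. The empirical Rademacher complexity then appears through a deterministic inequality, and the remainder is controlled by Hoeffding's lemma for a single function. The bound keeps its full form and gains explicit constants. The original paper defines its bias term in two inequivalent ways. We prove the theorem for one of them, and show that for the other it is false as printed and true once a sign is reversed.
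\end{abstract}

\section{Introduction}

Contrastive objectives are a standard way to learn representations without labels, both for images \citep{chen2020} and for paired images and text \citep{radford2021}.

Their theory goes back to the latent class model of \citet{saunshi2019}, in which a small contrastive loss forces a small loss for the mean classifier. Later work improved the dependence on the number of negatives \citep{lei2023} and relaxed the assumptions on positive pairs \citep{wang2026}. \citet[Theorem~4.1]{alvandi2025} allow the downstream class means to differ from the pretraining ones, at the price of a bias term.

Most of the work behind that theorem lies in passing from the sample to the population. Following \citet{saunshi2019}, its proof quotes the empirical Rademacher bound \citep{bartlett2002,mohri2018}, as does the analysis of \citet{lei2023}. The usual proof of this bound takes a detour through expectations. McDiarmid's inequality compares the uniform deviation with its mean, a ghost sample compares that mean with the expected Rademacher complexity, and McDiarmid's inequality is used again to return to the observed sample. A third concentration bound handles the competing encoder, and union bounds join the three events.

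We remove the detour. For each pattern of signs we select a function by looking only at the points with negative sign. The points with positive sign are then a fresh test set for it, so no supremum ever has to be concentrated.

Our contributions are the following. (i) We give a hold-out proof of the empirical Rademacher bound that consists of two displayed inequalities. (ii) We deduce the theorem of Alvandi and Rezaei with a single tail estimate, proving every step, including contraction. (iii) We determine which definition of the bias term makes the theorem true.

\section{Background}

\paragraph{Contrastive learning.}
Latent classes $c$ have law $\rho$, and class $c$ has a distribution $\D_c$ on $\X$. To generate a triple $z=(x,x^+,x^-)$, draw $c^+,c^-\sim\rho$ independently, and then draw $x,x^+\sim\D_{c^+}$ and $x^-\sim\D_{c^-}$ independently. The collision probability is $\tau=\Pr[c^+=c^-]<1$.

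Let $\F$ be a class of measurable encoders $f:\X\to\R^d$ with $\|f(x)\|\le R$. So that suprema are measurable, we adopt the usual convention that every member of $\F$ is a pointwise limit of a sequence from one countable subclass. The loss $\ell:\R\to\R$ is convex and $L$-Lipschitz, and $\ell'$ is any fixed choice of subgradient. We normalize $\ell(0)=1$, as for the hinge and base-two logistic losses; otherwise replace $\Lun(f)-\tau$ by $\Lun(f)-\tau\ell(0)$ below. Put
\[
m_f(z)=f(x)^\top\big(f(x^+)-f(x^-)\big),\qquad g_f(z)=\ell(m_f(z)),\qquad \Lun(f)=\E\, g_f(z).
\]
Given independent triples $S=(z_1,\dots,z_M)$, the learned encoder $\hat f$ minimizes $\sum_j g_f(z_j)$ over $\F$. Writing $f(z)=(f(x),f(x^+),f(x^-))\in\R^{3d}$, the complexity of $\F$ is
\[
\Rad=\E_\sigma\sup_{f\in\F}\sum_{j=1}^M\langle\sigma_j,f(z_j)\rangle ,
\]
where the $\sigma_j$ are independent and uniform on $\{\pm1\}^{3d}$.

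\paragraph{Hoeffding's lemma.}
If a random variable $X$ lies in $[-b,b]$, then for every real $\lambda$ \citep{hoeffding1963}
\begin{equation}\label{eq:hoeffding}
\E\, e^{\lambda(\E X-X)}\le e^{\lambda^2b^2/2}.
\end{equation}
Indeed, the logarithm of the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of $X$ under a reweighted law, which is at most $b^2$.

\section{Method and Framework}

\noindent\textbf{Shifted mean classifier.}
Each class also has a downstream distribution $\D_c^{\mathrm{down}}$. For an encoder $f$, let $\mu_c$ and $\mu'_c$ be the means of $f$ under $\D_c$ and $\D_c^{\mathrm{down}}$, and let $\delta_c=\mu_c-\mu'_c$. With $(c^+,c^-,x)$ drawn as above, set
\[
w=f(x)^\top(\mu'_{c^+}-\mu'_{c^-}),\qquad \Delta=f(x)^\top(\delta_{c^+}-\delta_{c^-}).
\]
The supervised loss and the bias are
\begin{equation}\label{eq:defs}
\Lsup(f)=\E\big[\ell(w)\mid c^+\ne c^-\big],\qquad B(f)=\E\big[\ell'(w)\,\Delta\mid c^+\ne c^-\big].
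\end{equation}

\medskip
\noindent\textbf{The two bias terms.}
\citet{alvandi2025} deduce their theorem from their Lemma~4.3. In \eqref{eq:defs}, the loss is the one defined in the proof of that lemma, and the bias is the one defined in its statement. In the statement of their theorem, and midway through the proof of the lemma, the symbol $B$ instead carries a supremum over all shifts of norm at most $\epsilon$. With that supremum the inequality is false, so we do not claim it. Section~\ref{sec:bias} gives a counterexample and the correct worst-case form.

\section{Guarantee for Average Binary Classification}

\subsection{Upper Bound from the Unsupervised Loss}

We state the theorem first, then prove three lemmas and combine them.

\begin{theorem}[\citealp{alvandi2025}, Theorem~4.1, with $B$ as in \eqref{eq:defs}]\label{thm:main}
Let $0<\delta<1$. With probability at least $1-\delta$ over $S$, every $f\in\F$ satisfies
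\[
\Lsup(\hat f)\le\frac{\Lun(f)-\tau}{1-\tau}+\frac{\Gen}{1-\tau}-B(\hat f),
\]
where
\[
\Gen=2\sqrt{6e}\,L\,\frac{R\,\Rad}{M}+8LR^2\sqrt{\frac{\log(1/\delta)}{M}}.
\]
\end{theorem}

Below, $s_1,\dots,s_M$ are independent uniform signs, and $Pu=\E\,u(z)$ is the population mean of a function $u$.

\begin{lemma}[Hold-out bound]\label{lem:holdout}
Let $\U$ be a countable class of measurable functions with values in $[-b,b]$. With probability at least $1-\delta$, every $u\in\U$ satisfies
\[
\sum_{j}\big(Pu-u(z_j)\big)\le 2\,\E_s\sup_{v\in\U}\sum_j s_jv(z_j)+2b\sqrt{M\log(1/\delta)}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\U$ is finite. Hold out the indices $I=\{j:s_j=1\}$. Let $u_I\in\U$ maximize $|I|\,Pu-\sum_{j\notin I}u(z_j)$, with ties broken in a fixed order, and let $H_I=\sum_{j\in I}(Pu_I-u_I(z_j))$ be its hold-out error. Each index lies in $I$ with probability $1/2$. So for every sample and every $u\in\U$,
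\begin{equation}\label{eq:split}
\frac12\sum_j\big(Pu-u(z_j)\big)
=\E_s\Big[|I|\,Pu-\sum_{j\notin I}u(z_j)\Big]
\le\E_s\sum_j s_ju_I(z_j)+\E_sH_I ,
\end{equation}
where we replaced $u$ by $u_I$, then added and subtracted $\sum_{j\in I}u_I(z_j)$. The first term on the right is at most $\E_s\sup_v\sum_js_jv(z_j)$.

For fixed $I$, the function $u_I$ depends only on the points outside $I$. Given those points, $H_I$ is a sum of $|I|$ independent terms to which \eqref{eq:hoeffding} applies. By convexity of the exponential and $\E_s|I|=M/2$,
\[
\E_S\exp\big(\lambda\,\E_sH_I-\lambda^2b^2M/4\big)\le\E_s\E_S\exp\big(\lambda H_I-\lambda^2b^2|I|/2\big)\le1 .
\]
Markov's inequality with $\lambda=2t/(b^2M)$ gives $\Pr[\E_sH_I>t]\le e^{-t^2/(b^2M)}$. Take $t=b\sqrt{M\log(1/\delta)}$.

If $\U$ is infinite, the event that one of its first $n$ members violates the claim has probability at most $\delta$ by the finite case. These events increase with $n$, so the same holds for their union.
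\end{proof}

The next lemma is a case of the vector contraction inequality. We prove it by the replacement argument of \citet{maurer2016}, which extends that of \citet{meir2003}. For the Khintchine inequality that it needs, we use the classical complex Riesz product \citep{salem1947} in place of moment estimates.

\begin{lemma}[Contraction]\label{lem:contraction}
With $K=\sqrt{6e}\,LR$, every sample satisfies $\E_s\sup_{f\in\F}\sum_js_jg_f(z_j)\le K\,\Rad$.
\end{lemma}

\begin{proof}
Let $\sigma$ be uniform on $\{\pm1\}^{3d}$. For a unit vector $a$, the product $Q=\prod_t(1+\mathrm{i}a_t\sigma_t)$ has $|Q|^2=\prod_t(1+a_t^2)\le e$ and $\E[\sigma_tQ]=\mathrm{i}a_t$. Hence $1=|\E[\langle\sigma,a\rangle Q]|\le\sqrt e\,\E|\langle\sigma,a\rangle|$.

The margin $m_f(z)$ is Lipschitz in $f(x)$, $f(x^+)$ and $f(x^-)$ separately, with constants $2R$, $R$ and $R$. By Cauchy--Schwarz and the inequality just proved, all $f,h\in\F$ satisfy
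\begin{equation}\label{eq:lip}
g_f(z)-g_h(z)\le\sqrt6\,LR\,\|f(z)-h(z)\|\le K\,\E_\sigma|\langle\sigma,f(z)-h(z)\rangle| .
\end{equation}

Fix $j$ and a bounded $A:\F\to\R$, and let $\Phi(\sigma)=\sup_f[A(f)+K\langle\sigma,f(z_j)\rangle]$. Inserting $f$ and $h$ into $\Phi(\sigma)$ and $\Phi(-\sigma)$, in the better of the two orders, gives
\[
A(f)+A(h)+K|\langle\sigma,f(z_j)-h(z_j)\rangle|\le\Phi(\sigma)+\Phi(-\sigma).
\]
Averaging over $\sigma$ and using \eqref{eq:lip}, we get $[A(f)+g_f(z_j)]+[A(h)-g_h(z_j)]\le2\,\E_\sigma\Phi(\sigma)$. Taking suprema over $f$ and $h$ yields
\[
\E_{s_j}\sup_f\big[A(f)+s_jg_f(z_j)\big]\le\E_{\sigma_j}\sup_f\big[A(f)+K\langle\sigma_j,f(z_j)\rangle\big].
\]
Apply this for $j=1,\dots,M$ in turn, where $A$ is the sum of the other $M-1$ terms with their signs held fixed.
\end{proof}

The last lemma is Lemma~4.3 of \citet{alvandi2025}. One supporting line does the work of both their Jensen step and their Taylor approximation.

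\begin{lemma}[Shift]\label{lem:shift}
Every $f\in\F$ satisfies $\Lun(f)\ge\tau+(1-\tau)\big(\Lsup(f)+B(f)\big)$.
\end{lemma}

\begin{proof}
By convexity, $\ell(m_f)\ge\ell(w)+\ell'(w)(m_f-w)$. Given $(c^+,c^-,x)$, the value $w$ is fixed and $m_f-w$ has mean $\Delta$. Thus $\Lun(f)\ge\E[\ell(w)+\ell'(w)\Delta]$. On the event $c^+=c^-$ we have $w=\Delta=0$, so the integrand is $1$. On the complement, its conditional mean is $\Lsup(f)+B(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $f\in\F$ and apply Lemma~\ref{lem:holdout} to the functions $g_h-g_f$, with $h$ in the countable subclass. Its conclusion extends to all $h\in\F$ by bounded convergence. Margins lie in $[-2R^2,2R^2]$, so we may take $b=4LR^2$. Since $\E_s\sum_js_jg_f(z_j)=0$, Lemma~\ref{lem:contraction} bounds the Rademacher average by $K\Rad$. For $u=g_{\hat f}-g_f$ we have $\sum_ju(z_j)\le0$. Therefore, with probability at least $1-\delta$,
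\begin{equation}\label{eq:excess}
\Lun(\hat f)\le\Lun(f)+\Gen .
\end{equation}
The event that \eqref{eq:excess} fails grows as $\Lun(f)$ decreases. Letting $\Lun(f)$ decrease to its infimum along a sequence shows that, with probability at least $1-\delta$, \eqref{eq:excess} holds for all $f$ at once. Now apply Lemma~\ref{lem:shift} to $\hat f$ and rearrange.
\end{proof}

\subsection{Comparison with Earlier Proofs}

The table lists what each proof uses once its citations are unfolded.

\begin{center}
\begin{tabular}{lll}
\hline
Step & \citet{alvandi2025} & Here\\
\hline
Uniform deviation to its mean & McDiarmid's inequality & not needed\\
Introducing the signs & ghost sample & inequality \eqref{eq:split}\\
Expected to empirical complexity & McDiarmid's inequality & not needed\\
Deviation of one function & Hoeffding & Hoeffding, averaged over splits\\
Joining the events & union bounds & not needed\\
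Removing the loss & contraction, Jacobian bound & contraction\\
Shifted means & Jensen, Taylor expansion & one supporting line\\
\hline
\end{tabular}
\end{center}

\paragraph{Discussion.}
The new step is \eqref{eq:split}. The maximizer $u_I$ may use the population means, since it exists only in the analysis; all that matters is that it does not see the held-out points. The shorter route also loses less. After division by $M$, the confidence term in Lemma~\ref{lem:holdout} is $\sqrt{\log(1/\delta)/M}$ for a range of length one, against the usual $3\sqrt{\log(2/\delta)/(2M)}$ \citep{mohri2018}.

Two earlier ideas are close. Using convexity to control an average of dependent sums, each with independent terms, goes back to \citet[Section~5]{hoeffding1963}, and \citet{blum1999} use convexity to compare cross-validation with a single hold-out. \citet{tolstikhin2015} symmetrize by splitting a sample in the transductive setting, but they do so in expectation and add a separate concentration argument. We do not know of an earlier derivation of the empirical Rademacher bound from a hold-out estimate.

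\section{Extension to $k$ Negative Samples}

The proof of \eqref{eq:excess} uses the loss only through \eqref{eq:lip} and the bound $|g_f-g_h|\le4LR^2$. Both remain true with $k$ negatives if $\ell:\R^k\to\R$ is $L$-Lipschitz for the maximum norm, because they hold for each of the $k$ margins. The multiclass hinge and logistic losses have this property, which \citet{lei2023} also exploit. Hence \eqref{eq:excess} holds with the same constants for every $k$, where $f(z)$ and $\sigma_j$ now have $(k+2)d$ coordinates.

\section{Theoretical Analysis of the Bias}\label{sec:bias}

Assume that the shifts of $\hat f$ satisfy $\|\delta_c\|\le\epsilon$. The bias printed in Theorem~4.1 of \citet{alvandi2025} is
\[
\overline B(f)=\sup_{\|v_c\|\le\epsilon}\E\big[\ell'(w)\,f(x)^\top(v_{c^+}-v_{c^-})\mid c^+\ne c^-\big].
\]

\begin{proposition}
Theorem~\ref{thm:main} remains true if $-B(\hat f)$ is replaced by $+\overline B(\hat f)$ or by $+2LR\epsilon$. It becomes false if $-B(\hat f)$ is replaced by $-\overline B(\hat f)$, whatever the constants in $\Gen$.
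\end{proposition}

\begin{proof}
The choice $v_c=-\delta_c$ gives $-B(\hat f)\le\overline B(\hat f)$, and $|\ell'|\le L$ gives $\overline B(\hat f)\le2LR\epsilon$.

For the second claim, take the hinge loss $\ell(t)=\max(0,1-t)$, the space $\X=[-1,1]$, and the class consisting of $f(x)=x$ alone. Then $\hat f=f$, $\Rad=0$, and $\Gen\to0$ as $M\to\infty$. Take two equally likely classes $c=\pm1$. Let $\D_c$ and $\D_c^{\mathrm{down}}$ be the point masses at $c/2$ and $c/4$, so that $\tau=1/2$ and $|\delta_c|=\epsilon=1/4$. When $c^+\ne c^-$, we have $m_f=1/2$, $w=\Delta=1/4$ and $\ell'(w)=-1$. Hence
\[
\Lsup(f)=\frac34,\qquad\frac{\Lun(f)-\tau}{1-\tau}=\frac12,\qquad B(f)=-\frac14,\qquad\overline B(f)\ge\frac14,
\]
the last by choosing $v_c=-c/4$. The bound with $-\overline B$ would imply $3/4\le1/4+2\,\Gen$, which fails for every sample once $M$ is large.
\end{proof}

\paragraph{Remark.}
The counterexample persists if $\mu'_c=\mu_c-v_c$ is allowed to vary inside the supremum, since $v_c=-c/4$ then gives $w=3/4$ and the slope is still $-1$. In this example Lemma~\ref{lem:shift} is an equality, so Theorem~\ref{thm:main} is tight as $M\to\infty$. It also matters that the input $x$ in \eqref{eq:defs} is drawn from $\D_{c^+}$, as it is in the original proof. Drawing it from $\D_{c^+}^{\mathrm{down}}$ would raise the loss to $7/8$ and violate the bound under either definition of the bias.

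\section{Conclusion and future works}

We proved the contrastive learning bound under mean shift from a hold-out estimate, a contraction step and a supporting line, and we identified the form of the bias term for which it holds. Lemma~\ref{lem:holdout} uses nothing specific to contrastive learning, so it can replace the standard Rademacher theorem in other analyses. A natural next question is whether a Bernstein estimate on the held-out points gives an equally short route to fast rates.

\begin{thebibliography}{99}

\bibitem[Alvandi and Rezaei(2025)]{alvandi2025}
A.~Alvandi and M.~Rezaei. Revisiting theory of contrastive learning for domain generalization. arXiv:2512.02831, 2025.

\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.

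\bibitem[Blum et~al.(1999)]{blum1999}
A.~Blum, A.~Kalai, and J.~Langford. Beating the hold-out: bounds for $K$-fold and progressive cross-validation. In \emph{COLT}, pages 203--208, 1999.

\bibitem[Chen et~al.(2020)]{chen2020}
T.~Chen, S.~Kornblith, M.~Norouzi, and G.~Hinton. A simple framework for contrastive learning of visual representations. In \emph{ICML}, 2020.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Lei et~al.(2023)]{lei2023}
Y.~Lei, T.~Yang, Y.~Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. In \emph{ICML}, 2023. arXiv:2302.12383.

\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016. arXiv:1605.00251.

\bibitem[Meir and Zhang(2003)]{meir2003}
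R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem[Mohri et~al.(2018)]{mohri2018}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem[Radford et~al.(2021)]{radford2021}
A.~Radford et~al. Learning transferable visual models from natural language supervision. In \emph{ICML}, 2021.

\bibitem[Salem and Zygmund(1947)]{salem1947}
R.~Salem and A.~Zygmund. On lacunary trigonometric series. \emph{Proceedings of the National Academy of Sciences}, 33:333--338, 1947.

\bibitem[Saunshi et~al.(2019)]{saunshi2019}
N.~Saunshi, O.~Plevrakis, S.~Arora, M.~Khodak, and H.~Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. In \emph{ICML}, 2019. arXiv:1902.09229.

\bibitem[Tolstikhin et~al.(2015)]{tolstikhin2015}
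I.~Tolstikhin, N.~Zhivotovskiy, and G.~Blanchard. Permutational Rademacher complexity: a new complexity measure for transductive learning. In \emph{ALT}, 2015. arXiv:1505.02910.

\bibitem[Wang et~al.(2026)]{wang2026}
J.~Wang, Q.~Ma, X.~Zhou, G.~Hu, H.~Li, and X.~Liu. Internal discrepancy for contrastive learning: generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.

\end{thebibliography}

\end{document}
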